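# Distribution mismatch costs a tower of exponentials for softmax policy gradient in the mean-field regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training time and the width required by entropy-regularized softmax policy gradient with single hidden layer networks in the mean-field regime. Agazzi and Lu proved that this dynamics can only converge to an optimal policy. For each large $n$ we construct an $n$-state Markov Decision Process and a network satisfying their assumptions, with constants polynomial in $n$, on which the dynamics converges for every distribution of initial states. For the uniform distribution, polynomial time and width suffice. After a perturbation of size $1/n$, the time and width needed to learn $k$ states are towers of exponentials of height $k+O(1)$. The cost is non-elementary for all but a vanishing fraction of initial distributions. With the hidden layer frozen, it is polynomial for all of them.

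## 1. Introduction

Policy gradient methods with neural network policies are among the basic tools of deep reinforcement learning. They ascend the value of the policy, averaged over a distribution $\rho_0$ of initial states. The optimal policy does not depend on $\rho_0$, but training does, because a state enters the gradient in proportion to how often it is visited. The classical guarantees account for this through a *distribution mismatch coefficient*, the largest ratio between the normalized occupancy measure of the optimal policy and $\rho_0$. This coefficient enters the bounds polynomially [2, 9].

For wide networks trained in the nonlinear, mean-field regime, Agazzi and Lu [1] proved a qualitative guarantee. If the features are universal and the initialization is sufficiently spread out, any limit of the dynamics is globally optimal. They leave convergence rates and finite-width bounds open.

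We show that no general bound of either kind is elementary, that is, dominated by a tower of exponentials of fixed height. This holds even when the dynamics converges, the problem is well conditioned, and the mismatch coefficient is $1+O(1/n)$. We write
$$\mathrm{tow}_0(n)=n,\qquad \mathrm{tow}_{k+1}(n)=2^{\mathrm{tow}_k(n)}.$$

***Contributions.*** For each large $n$ we fix one decision process and one network, and vary only $\rho_0$.

- For uniform $\rho_0$, polynomial time and width give a near-optimal policy. With the hidden layer frozen, the same holds for every $\rho_0$.
- If a fraction $1/n$ of the uniform distribution is moved to the first state, the network learns at most $k$ states unless *both* its training time and its width exceed $\mathrm{tow}_k(n)$. A typical $\rho_0$ requires a tower of height at least $n^{1/4}$.
- For every $\rho_0$ the mean-field dynamics converges, and time and width $\mathrm{tow}_{k+2}(n)$ give $k$ states' worth of progress. The height in the first lower bound is therefore exact up to an additive constant.

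***Related Works.*** The theorem of [1] builds on Chizat and Bach [4]. A recent extension of the latter [15] also assumes convergence. Rates are known for mean-field policy gradient with sufficiently strong additional regularization in parameter space [10], for realizable log-linear policies [3], and locally for supervised ReLU networks [5].

Wojtowytsch and E [18] and Na and Yang [13] prove lower bounds on mean-field training time that are exponential in the dimension. Their targets are hard to approximate, whereas ours is represented exactly, with polynomial norm, by the hidden layer at initialization. Exponential differences in required width are studied in [19]. For unregularized tabular softmax policy gradient, Li, Wei, Chi and Chen [11] prove a lower bound doubly exponential in the horizon. All of these bounds are elementary.

The closest idea to our mechanism is the *ray interference* of Schaul et al. [16], in which components of a task compete for a shared approximator and are learned one at a time. Primacy bias [14] and dormant neurons [17] are related empirical phenomena, and Joudaki et al. [8] describe frozen units as invariant sets of gradient descent. Our upper bound uses a quantitative form of the escape argument of [1, 4]. We also use the classical correspondence between gradient flows on the sphere and replicator equations [7].

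## 2. Markov Decision Processes and policy gradients

Throughout, $n$ exceeds a sufficiently large absolute constant, and $C$ denotes absolute constants. Polynomial exponents have not been optimized.

Let $\mathcal S=\{1,\dots,n\}$ and $\mathcal A=\{0,1\}$. The process moves from $k$ to $k+1$ modulo $n$, whatever the action. The reward is $r(s,a)=a$, the discount factor is $\gamma=1-1/n$, and the entropy bonus has coefficient $\tau=1$. The discounted occupancy measure does not depend on the policy and equals
$$d_k=\sum_{j}\rho_0(j)\,b_{k-j},\qquad b_i=\frac{\gamma^i}{1-\gamma^n}\quad(0\le i<n),$$
with the index of $b$ read modulo $n$. We have $\sum_kd_k=n$ and
$$b_i,\ d_k\in[\tfrac13,2],\qquad b_i-b_{i+1}\ge\tfrac1{3n}\ \ (i\le n-2),\qquad d_{k+1}\ge\gamma d_k. \tag{1}$$

A softmax policy is given by logits $f_k$, with $\pi(k,1)=\sigma(f_k)$ for the logistic function $\sigma$. Its expected regularized value is
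$$\mathcal E=\sum_kd_k\,u(f_k),\qquad u=\sigma-\sigma\log\sigma-(1-\sigma)\log(1-\sigma).$$
Put $\ell(x)=u'(x)=\sigma'(x)(1-x)$, and define the *residuals* $R_k=d_k\ell(f_k)$. The optimal policy has $f_k=1$ in every state. For $x\in[0,1]$,
$$\ell(0)=\tfrac14,\qquad-\tfrac12\le\ell'(x)\le0,\qquad\frac{1-x}{18}\le d_k\ell(x)\le\frac{1-x}2. \tag{2}$$
For all logits, the optimality gap satisfies
$$\Gamma:=\sum_kd_k\big(u(1)-u(f_k)\big)\le\tfrac14\sum_k(1-f_k)^2. \tag{3}$$
Since $u(1)-u(0)=0.120\ldots$, the uniform policy has gap about $0.12\,n$.

***Softmax policies in the mean-field regime.*** A neuron $\omega=(c,\theta)$ has an output weight $c\in\mathbb R$ and a hidden weight $\theta$ in the closed unit ball $\Theta\subset\mathbb R^{n-1}$. We map $\Theta$ onto a hemisphere of $S^{n-1}$ and set
$$w(\theta)=\frac{(1-|\theta|^2,\,2\theta)}{1+|\theta|^2},\qquad p_k=w_k^2,\qquad z_k=\sum_{j\ge k}p_j,\qquad z_{n+1}=0.$$
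Thus $p$ is a probability vector. Let
$$\alpha=n^{-7},\qquad\delta=n^{-61},\qquad\Delta=n\delta.$$
Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and define
$$\chi_k(z)=\chi\big(z/\delta-(k-1)\big),\qquad\phi_k(\theta)=\int_{z_{k+1}}^{z_k}\chi_k(z)\,dz. \tag{4}$$
This is the normalized quadratic neuron $w_k^2$, modified to vanish when $z_k\le(k-1)\delta$.

For a distribution $\nu$ of neurons, the energy of the softmax policy is $\int c\,\phi(s,a;\theta)\,d\nu$, where
$$\phi(s,a;\theta)=\alpha\,(a-\tfrac12)\,\phi_s(\theta)+\zeta(s;\theta).$$
The term $\zeta$, specified in Appendix A, makes the features universal and cancels in the softmax. The logits are therefore $f_k=\alpha\int c\,\phi_k\,d\nu$. The policy gradient dynamics of [1] is the Wasserstein gradient ascent of $\mathcal E$. It transports $\nu_t$ along
$$\dot c=\alpha\,g(\theta),\qquad\dot\theta=\alpha\,c\,\nabla g(\theta),\qquad g=\sum_kR_k\phi_k. \tag{5}$$
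The value $\mathcal E$ is nondecreasing along this flow.

Output weights start at $0$, as in the experiments of [1]. Hidden weights have the law $\mu$ under which $w$ is uniform on the hemisphere. For width $N=\infty$, $\nu_0$ is the law of $(0,\theta)$ with $\theta\sim\mu$. For finite $N$, it is the empirical measure of $N$ independent samples. "With high probability" means with probability at least $1-e^{-n}$ over this sample. For $N=\infty$ all statements are deterministic.

## 3. Simplified setting: two consecutive states

This section is informal and is not used in the proofs.

***Statics.*** Since $\phi_k\approx p_k$, each neuron divides its output weight among the states in the proportions $p$. Under (5), these proportions shift towards the states with the largest residual. Once the total share $z_{k+1}$ of the states after $k$ falls below $k\delta$, the neuron receives no gradient from them and never serves them again.

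***Dynamics.*** Suppose that state $k$ is visited slightly more often than all later states, and that it is still unlearned at time $T$. Until then its residual exceeds theirs, so $p_k/z_{k+1}$ grows exponentially in every neuron that still serves a later state. Ignoring polynomial factors in the exponent, only a fraction $e^{-T}$ of the neurons remains available to state $k+1$.

This fraction is positive, which is all that the argument of [1] needs. But output weights grow at most linearly, so state $k+1$ remains unlearned until time about $e^T$. During that wait it depletes the neurons of state $k+2$ in the same way.

The main obstacle to making this rigorous is that a negative residual would reverse the motion and release the lost neurons. The ordering of the cutoffs in (4) prevents this. It makes the off-diagonal entries of the tangent kernel nonpositive after an initial phase, so no logit ever overshoots its target.

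## 4. Results in the general setting

### 4.1. Assumptions

The hypotheses of [1], in the form given there for bounded parameter domains, are as follows.

**Assumption 1.** The set $\Theta$ is the closure of a bounded open convex set, and:

a) *Regularity.* The map $\phi$ is bounded and has a Lipschitz derivative in $\theta$. For every $v\in L^2(\mathcal S\times\mathcal A)$, the function $\theta\mapsto\langle v,\phi(\cdot;\theta)\rangle$ has zero normal derivative on $\partial\Theta$ and a dense set of regular values. (Values that are not attained count as regular, as they must for $v=0$.)

b) *Universality.* The functions $\phi(\cdot;\theta)$ span a dense subspace of $L^2(\mathcal S\times\mathcal A)$.

c) *Support.* For some $r>0$, the support of $\nu_0$ lies in $[-r,r]\times\Theta$ and separates $\{-r\}\times\Theta$ from $\{r\}\times\Theta$.

The main theorem of [1] states that if this assumption holds and $\nu_t\to\nu^*$, then the policy of $\nu^*$ is optimal.

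**Proposition 1.** *For a suitable $\zeta$, the model of Section 2 with $N=\infty$ satisfies Assumption 1. The same flow also arises from a model satisfying Assumption 1 in which $\mathcal S$ and $\mathcal A$ are compact subsets of $\mathbb R$ with Lebesgue measure, the reward is continuous, and $\rho_0$ is absolutely continuous.*

The other case treated in [1] is $\Theta=\mathbb R^{n-1}$. Remark A.3 transfers all our results except Theorem 3 to that case.

### 4.2. Polynomial cost

We first freeze the hidden layer, replacing the second equation of (5) by $\dot\theta=0$. Since output weights start at zero, this is the linearized, or lazy, model [6].

**Theorem 2.** *Let $\rho_0$ be arbitrary and $n^{123}\le N\le\infty$. With high probability, the network with frozen hidden layer satisfies $\Gamma(t)\le n\exp(-t/(Cn^{16}))$ for all $t\ge0$.*

The proof also shows that the Gram matrix of $\phi_1,\dots,\phi_n$ at initialization has eigenvalues at least $n^{-2}$. Moreover, output weights of $L^2$ norm at most $2n^8$ represent the optimal policy exactly.

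Training both layers is efficient when all states are visited equally often.

**Theorem 3.** *Let $\rho_0$ be uniform and $n^{123}\le N\le\infty$. With high probability, the dynamics (5) satisfies $\Gamma(t)\le n^{-16}$ for all $t\ge n^{16}$.*

### 4.3. Non-elementary cost

Call a state $k<n$ a *record* if $d_k\ge d_j+1/(3n^2)$ for all $j>k$. Our main result is that each record costs one exponential.

**Theorem 4.** *Let $\rho_0$ have records $k_1<\dots<k_h$, and let $1\le N\le\infty$. With high probability, the dynamics (5) satisfies the following for all $1\le i\le h$ and $t\ge0$. If $\min\{t,N\}\le\mathrm{tow}_i(n)$, then*
$$0\le f_j(t)\le n^{-3}\quad\text{for all }j>k_i,\qquad\text{and}\qquad\Gamma(t)\ge\frac{n-k_i}{30}.$$

In particular, at width $N\le\mathrm{tow}_i(n)$ the policy stays almost uniform in all states after $k_i$ forever. The next theorem gives the matching upper bound and verifies the convergence hypothesis of [1].

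**Theorem 5.** *Let $\rho_0$ be arbitrary, $1\le k\le n$, and $\mathrm{tow}_{k+2}(n)\le N\le\infty$. With high probability, the dynamics (5) satisfies*
$$\sum_jf_j(t)\ge k-\frac2n\qquad\text{for all }t\ge\mathrm{tow}_{k+2}(n),$$
*with all $f_j(t)\in[0,1)$. For $k=n$ this gives $\Gamma(t)\le n^{-2}$. If $N=\infty$, then $\nu_t$ converges in $W_2$ to a measure whose policy is optimal.*

## 5. Examples

Theorem 4 applies very close to the distribution of Theorem 3, and also to most other distributions.

**Corollary 6.**

a) *Let $\rho_0(k)=(1-\varepsilon)/n+\varepsilon\mathbf 1_{k=1}$ with $1/n\le\varepsilon\le1$. Then every $k<n$ is a record.*

b) *Every $\rho_0$ has at least $\frac n2(\max_kd_k-d_n)-1$ records.*

c) *If $\rho_0$ is drawn uniformly from the probability simplex, it has at least $n^{1/4}$ records with probability at least $1-Cn^{-1/12}$.*

Take $\varepsilon=1/n$ in a). The mismatch coefficient $\max_k d_k/(n\rho_0(k))$ is then at most $(n+1)/(n-1)$. Nevertheless, a constant fraction of the initial gap remains until both time and width exceed $\mathrm{tow}_{\lfloor n/2\rfloor}(n)$. The time and width needed to reach $\Gamma<1/30$ lie between $\mathrm{tow}_{n-1}(n)$ and $\mathrm{tow}_{n+2}(n)$. For $\varepsilon=0$ both are polynomial.

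## 6. Conclusions and future work

In our example, the number of states, the horizon, the dimension, the $C^2$ norm of the features, the inverse Gram matrix of the logit features and the norm of an optimal network are all polynomially bounded in $n$. The rewards, the regularization and the mismatch coefficient are of order one. The theorem of [1] therefore has no quantitative version, in time or in width, that is elementary in these quantities. Nonconcavity of the value in the logits plays no role, since $u$ is concave on the interval that they visit.

Our features were designed for this purpose, and their dimension grows with $n$. We do not know whether sigmoid networks with Gaussian initialization show the same sensitivity to $\rho_0$. It would also be useful to determine how much parameter noise, or resetting of neurons as in [14, 17], restores polynomial dependence on the mismatch.

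## Appendix A. Structure of the policy gradient dynamics

**In all the appendices, $t$ denotes $\alpha$ times the time of the main text**, so that $\dot c=g$ and $\dot\theta=c\nabla g$. Global existence and uniqueness are standard [1, 4], since $\ell$ and the features are bounded with bounded Lipschitz derivatives.

The map $w$ is conformal with factor $\lambda=2/(1+|\theta|^2)\in[1,2]$. For smooth functions $F,H$ of $p\in\mathbb R^n$, write $F_j=\partial F/\partial p_j$ and $\bar F=\sum_jp_jF_j$. Projecting the Euclidean gradient $(2w_jF_j)_j$ onto the tangent space of the sphere gives
$$\nabla_\theta F\cdot\nabla_\theta H=4\lambda^2\Big(\sum_jp_jF_jH_j-\bar F\bar H\Big). \tag{A.1}$$
In particular, each neuron follows the replicator equation
$$\dot p_j=4\lambda^2c\,p_j\,(g_j-\bar g). \tag{A.2}$$

The *level* of a neuron is the largest $m$ with $z_m>(m-1)\delta$. Thus $z_k>(k-1)\delta$ holds exactly for $k\le m$. Except in the proof of Theorem 3, we use only the following information on $\lambda$:
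$$0<\lambda\le4/\delta\ \text{ everywhere},\qquad\lambda\ge1\ \text{ at levels }m\ge2. \tag{A.3}$$

**Lemma A.1.** *At a point of level $m$, the following hold.*

(i) *$0\le\phi_k\le p_k$ and $\sum_k(p_k-\phi_k)\le\Delta$. Moreover, $\phi_k=0$ for $k>m$.*

(ii) *If $R\in[0,\frac12]^n$, then $g_j=R_j$ for $j<m$, and $0\le g_j\le R_m\chi_m(z_m)$ for $j\ge m$. Moreover, $\sum_jp_j|g_j-R_j|\le\Delta$.*

(iii) *$\nabla\phi_j\cdot\nabla\phi_k\le-\phi_j\phi_k$ for $j\ne k$.*

*Proof.* The intervals $[z_{k+1},z_k]$ have lengths $p_k$ and disjoint interiors, and every $\chi_k$ equals $1$ on $[\Delta,\infty)$. This gives the inequalities in (i). Next,
$$\frac{\partial\phi_k}{\partial p_j}=\begin{cases}0,&j<k,\\ \chi_k(z_k),&j=k,\\ \chi_k(z_k)-\chi_k(z_{k+1}),&j>k,\end{cases}$$
and these derivatives lie in $[0,1]$. If $k<m$, then $z_{k+1}>k\delta$, so $\phi_k=p_k$ near the point. If $k>m$, then $z_k\le(k-1)\delta$, so $\phi_k$ and its first derivatives vanish. This completes (i) and gives the first part of (ii), with $g_m=R_m\chi_m(z_m)$.

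It follows that $g_j=R_j$ whenever $z_j\ge\Delta$. The remaining indices have total $p$-mass less than $\Delta$, which completes (ii).

For (iii), let $j<k$. Both sides vanish if $k>m$. Otherwise $m\ge2$ and $\phi_j=p_j$ locally. By (A.1), (A.3) and the monotonicity of $\chi_k$,
$$\nabla\phi_j\cdot\nabla\phi_k=-4\lambda^2p_j\sum_ip_i\frac{\partial\phi_k}{\partial p_i}\le-p_j\,p_k\chi_k(z_k)\le-\phi_j\phi_k.\qquad\square$$

**Lemma A.2.** *Let $\rho_0$ be arbitrary, and let $\nu_0$ be any probability measure on $\{0\}\times\Theta$. Then $0\le f_k(t)<1$ for all $k$ and $t$. For every neuron, $c$ is nondecreasing, $0\le c\le t$, and $c\ge1$ when $t\ge20$. The level of every neuron is nonincreasing.*

*Proof.* Let $t^*\le\infty$ be the first time at which some logit equals $1$. Before $t^*$ all residuals are positive. Hence $\dot c\ge0$ and $f_k\ge0$, and then $R_k\le\frac12$ by (2). Consequently $c\le t$ and $f_k\le\alpha t$, so $t^*>20$. On $[0,20]$,
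$$\dot c\ge(1-\Delta)(1-20\alpha)/18\ge1/20.$$
Thus $c\ge1$ on $[20,t^*)$.

Differentiating the logits gives
$$\dot f_k=\alpha\sum_jK_{kj}R_j,\qquad K_{kj}=\int\big(\phi_k\phi_j+c^2\,\nabla\phi_k\cdot\nabla\phi_j\big)\,d\nu_t.$$
On $[20,t^*)$, Lemma A.1(iii) gives $K_{kj}\le0$ for $j\ne k$. Therefore $\dot f_k\le\alpha K_{kk}(1-f_k)/2$. Since $K_{kk}$ is bounded on bounded time intervals, Grönwall's inequality prevents $1-f_k$ from vanishing in finite time. Hence $t^*=\infty$.

Finally, fix $k\ge2$ and put $y=z_k-(k-1)\delta$. When $0<y\le\delta$, the level is exactly $k$. By (A.2) and Lemma A.1(ii),
$$\dot y\le2\lambda^2c\,\chi(y/\delta)\le C\delta^{-3}t\,y.$$
By Grönwall's inequality, $y$ cannot pass from a nonpositive to a positive value. $\square$

*Proof of Proposition 1.* For the continuous model, replace state $k$ by the interval $[2k,2k+1]$ and action $a$ by $[2a,2a+1]$. Rewards are constant on these intervals. Initial states and transitions are uniform within them.

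In either model, let $\eta_k$ be the function equal to $a-\frac12$ at state $k$ and action $a$, and to $0$ at all other states. Let $\mathcal H$ be the span of the $\eta_k$. Choose a finite or countable family of continuous functions $v_i$, with $|v_i|\le1$, whose span is dense in $\mathcal H^\perp$. In the finite model these are functions of the state alone.

Choose nonzero smooth *odd* functions $\beta_i(\theta)$ with disjoint compact supports in the open unit ball and $\|\beta_i\|_{C^{i+1}}\le2^{-i}$. Set
$$\zeta=\sum_i\beta_i(\theta)v_i,\qquad\phi=\alpha\sum_k\phi_k(\theta)\eta_k+\zeta.$$

The map $\phi$ is smooth in $\theta$ with bounded derivatives, and Sard's theorem gives the density of regular values. The identity $p(\theta/|\theta|^2)=p(\theta)$ gives the boundary condition. This proves a).

The $\phi_k$ are even. Taking sums and differences of $\phi(\cdot;\theta)$ and $\phi(\cdot;-\theta)$, we see that the span of the features contains each $v_i$ and each $\sum_k\phi_k(\theta)\eta_k$. Choosing $\theta$ with $p_k=1$ shows that it contains $\eta_k$. This proves b). Condition c) holds because $\nu_0$ has support $\{0\}\times\Theta$.

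It remains to identify the flow of the continuous model. If $\nu$ is invariant under $\theta\mapsto-\theta$, then $\int c\,\zeta\,d\nu=0$, so the policy and its value agree with those of the finite model. The derivative of the value with respect to the energy is then constant on each cell and has zero integral over actions. It thus lies in $\mathcal H$ and is orthogonal to $\zeta$, so the velocity field is (5). Since (5) preserves this symmetry of $\nu_0$, the two flows coincide. $\square$

The same argument transfers the finite-width results to the continuous model, provided each sampled neuron is paired with its reflection.

**Remark A.3.** To take $\Theta=\mathbb R^{n-1}$, replace $w(\theta)$ by $w(2\theta/\delta)$, and choose $\mu$ so that this vector is uniform on the whole sphere. This law has finite second moment. The conformal factor becomes $\lambda=2(1+w_1)/\delta\ge z_2/\delta$, so (A.3) holds. As $r\to\infty$, the map $\theta\mapsto\phi(\cdot;r\theta)$ converges to a constant in $C^1$ of the unit sphere. This supplies the condition at infinity that replaces the boundary condition in [1]. The proofs of Theorems 2, 4 and 5 apply unchanged.

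## Appendix B. Proofs of the polynomial bounds

Under $\mu$, the vector $p$ has the same law as for a uniform point of $S^{n-1}$. Hence
$$\int p_k\,d\mu=\frac1n,\qquad\int p_jp_k\,d\mu=\frac{1+2\cdot\mathbf 1_{j=k}}{n(n+2)}.$$
For $N\ge n^{123}=n\delta^{-2}$, Hoeffding's inequality shows that all the corresponding averages under $\nu_0$ are within $\delta$ of these values, except with probability at most $4n^2e^{-2n}\le e^{-n}$. We work on this event.

*Proof of Theorem 2.* Let $G_{jk}=\int\phi_j\phi_k\,d\nu_0$ and $q_k=1-n\int\phi_k\,d\nu_0$. By Lemma A.1(i), $G_{jk}$ is within $3\Delta$ of $\int p_jp_k\,d\mu$. Therefore
$$G\succeq n^{-2}\,\mathrm{Id},\qquad G_{kk}\le4n^{-2},\qquad|q_k|\le2n\Delta.$$
The function
$$c^*=\alpha^{-1}\Big(n+\sum_k(G^{-1}q)_k\phi_k\Big)$$
satisfies $\alpha\int c^*\phi_k\,d\nu_0=1$ for all $k$, and $\alpha\|c^*\|\le2n$ in $L^2(\nu_0)$. Along the frozen dynamics,
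$$\frac12\frac d{dt}\|c-c^*\|^2=\alpha^{-1}\sum_kR_k(f_k-1)\le0.$$
Hence $|f_k-1|\le\alpha\|c^*\|\sqrt{G_{kk}}\le4$ at all times. On this range $\sigma'$ is bounded below, so (3) gives $\Gamma\le C|R|^2$. Consequently
$$\dot\Gamma=-\alpha R^\top GR\le-\alpha n^{-2}\,\Gamma/C.$$
In the original time, the rate is $\alpha^2n^{-2}/C=n^{-16}/C$. $\square$

*Proof of Theorem 3.* Here $d_k=1$ for all $k$. We compare each neuron $\omega_t$ with $\hat\omega_t=(\hat c(t),\theta_0)$, where $\theta_0$ is its initial hidden weight and
$$\frac{d\hat c}{dt}=\ell(\hat f),\qquad\hat f=\alpha\hat c/n,\qquad\hat c(0)=0.$$
Let $T=n^9$. By (2), $\hat f\in[0,1)$ and $1-\hat f(T)\le e^{-n/18}$. On $[0,T]$, both $\omega_t$ and $\hat\omega_t$ lie in the convex set $[0,T]\times\Theta$. Put
$$L=\int|\omega_t-\hat\omega_t|^2\,d\nu_0,\qquad v_k=\ell(f_k)-\ell(\hat f),$$
$$\Psi(c,\theta)=c\sum_kv_kp_k(\theta),\qquad\xi=\sum_kR_k(\phi_k-p_k).$$
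Since $\sum_kp_k=1$,
$$\frac d{dt}(\omega_t-\hat\omega_t)=\nabla\Psi(\omega_t)+(\xi,\,c\nabla\xi).$$
Lemma A.1 and (A.1), with $\lambda\le2$, give $|\xi|\le\Delta$ and $|\nabla\xi|^2\le8\Delta$.

The first two derivatives of $w$ have operator norms bounded by absolute constants. The Hessian of $\Psi$ therefore has norm at most $CT|v|$, and Taylor's formula gives
$$\nabla\Psi(\omega_t)\cdot(\omega_t-\hat\omega_t)\le\Psi(\omega_t)-\Psi(\hat\omega_t)+CT|v|\,|\omega_t-\hat\omega_t|^2.$$
By Lemma A.1(i) and the estimate on $\int p_k\,d\nu_0$,
$$\int\big(\Psi(\omega_t)-\Psi(\hat\omega_t)\big)\,d\nu_0\le\alpha^{-1}\sum_kv_k(f_k-\hat f)+2T\Delta|v|.$$
Lemma A.2 and (2) give $v_k(f_k-\hat f)\le-2v_k^2$. Combining these bounds and maximizing over $|v|$, we obtain
$$\tfrac12\dot L\le-\frac2\alpha|v|^2+CT|v|(L+\Delta)+CT\sqrt{\Delta L}\le C\alpha T^2(L+\Delta)^2+CT\sqrt{\Delta L}.$$

Thus $y=\sqrt{L+\Delta}$ satisfies $y(0)=n^{-30}$ and $\dot y\le C(n^{11}y^3+n^{-21})$. As long as $y\le n^{-11}$ and $t\le T$, this implies $y\le Cn^{-12}$. By continuity, $y\le n^{-11}$ throughout $[0,T]$.

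It follows that $|f_k(T)-\hat f(T)|\le C\alpha T\,y(T)\le Cn^{-9}$, and (3) gives $\Gamma(T)\le n^{-16}$. The gap is nonincreasing, and $T/\alpha=n^{16}$. $\square$

## Appendix C. Proofs of the tower bounds

### C.1. Proof of Theorem 4

We first identify the neurons that survive the wait at a record.

**Lemma C.1.** *Let $k$ be a record and $T\ge n^4$, and suppose that $f_k\le n^{-3}$ on $[0,T]$. A neuron whose level exceeds $k$ at some time $t\ge T$ satisfies*
$$p_k(0)\le\delta^{-1}\exp\big(-T/(4n^2)\big).$$

*Proof.* By Lemma A.2 and (2), on $[0,T]$ we have $R_k\ge d_k/4-n^{-3}$ and $R_j\le d_j/4$ for all $j$. Hence
$$R_k-\max_{j>k}R_j\ge\frac1{13n^2}.$$
Levels do not increase, so the neuron has level greater than $k$ throughout $[0,T]$. Lemma A.1(ii) then gives $g_k=R_k$, and $g_j\le\max_{i>k}R_i$ for $j>k$. By (A.2) and (A.3),
$$\frac d{dt}\frac{p_k}{z_{k+1}}=4\lambda^2c\,\Big(g_k-\sum_{j>k}\frac{p_j}{z_{k+1}}\,g_j\Big)\frac{p_k}{z_{k+1}}\ge\frac{4c}{13n^2}\,\frac{p_k}{z_{k+1}}.$$
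Since $\int_0^Tc\,dt\ge T-20$, the ratio grows by a factor of at least $\exp(T/(4n^2))$. It is at least $p_k(0)$ at time $0$, and at most $1/\delta$ at time $T$. $\square$

Define $T_1=n^4$ and $T_{i+1}=\exp(T_i/n^3)$. The numbers $x_i=T_i/n^3$ satisfy $x_1=n$ and $x_{i+1}=e^{x_i}/n^3\ge2^{x_i}$. Thus $T_{i+1}\ge\max\{e^n,\mathrm{tow}_i(n)\}$ for $i\ge1$.

Let $B_i=\{p_{k_i}\le T_{i+1}^{-10}\}$. A coordinate of a uniform point of $S^{n-1}$ has density at most $\sqrt n/2$, so
$$\mu(B_i)\le\sqrt n\,T_{i+1}^{-5}\le T_{i+1}^{-4}.$$
By Markov's inequality, except with probability at most $ne^{-2n}\le e^{-n}$,
$$\nu_0(B_i)\le T_{i+1}^{-2}\qquad\text{for all }1\le i\le h. \tag{C.1}$$

Assume (C.1) and put $k_0=0$. We prove by induction on $i$ that
$$f_j(t)\le n^{-3}\qquad\text{for all }j>k_i\text{ and }t\le T_{i+1}. \tag{C.2}$$
For $i=0$ this follows from $f_j\le\alpha t$. Suppose it holds for $i-1$. Then Lemma C.1 applies to $k_i$ with $T=T_i$, and its bound equals
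$$n^{61}T_{i+1}^{-n/4}\le T_{i+1}^{-10}.$$
By Lemma A.1(i), after time $T_i$ only neurons initialized in $B_i$ contribute to the states $j>k_i$. Since $c\le t$,
$$f_j(t)\le t\,\nu_0(B_i)\qquad\text{for all }j>k_i\text{ and }t\ge T_i. \tag{C.3}$$
On $[T_i,T_{i+1}]$ this is at most $1/T_{i+1}\le n^{-3}$. The induction hypothesis covers $[0,T_i]$, so (C.2) follows.

Rescaled time is smaller than original time, so (C.2) proves the bound on the logits when the original time is at most $\mathrm{tow}_i(n)$.

If instead $N\le\mathrm{tow}_i(n)$, then (C.1) gives $\nu_0(B_i)<1/N$, and hence $\nu_0(B_i)=0$. By (C.3), the bound then holds at all times.

In both cases, each state $j>k_i$ contributes at least $\frac13(u(1)-u(n^{-3}))\ge\frac1{30}$ to $\Gamma$. $\square$

### C.2. Proof of Theorem 5

We show that the logits return repeatedly to a small neighborhood of the vertices of $[0,1]^n$. Between two suitably spaced returns, the number of learned states must increase.

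Define $U_0=e^{n^3}$ and $U_{i+1}=\exp(U_i^6)$. Since $U_0^7\le\mathrm{tow}_2(n)$ and $U_{i+1}^7\le2^{U_i^7}$, we have $U_i^7\le\mathrm{tow}_{i+2}(n)$.

Let $A_{ij}=\{1-p_j\le\exp(-U_i^5)\}$. For $r\le1$, the sphere is covered by at most $(3/r)^n$ balls of radius $r$ centered on it, so each such ball has measure at least $(r/3)^n$. This gives $\mu(A_{ij})\ge\exp(-nU_i^5)$. For $i<k$ and $N\ge U_k^7$, we thus have $N\mu(A_{ij})\ge U_k^6$. By Chebyshev's inequality, except with probability at most $4n^2U_k^{-6}\le e^{-n}$,
$$\nu_0(A_{ij})\ge\tfrac12\exp(-nU_i^5)\qquad\text{for all }0\le i<k,\ 1\le j\le n. \tag{C.4}$$
We assume (C.4) from now on.

*Step 1: returns to the vertices.* Put $W=\alpha\int c\,d\nu_t$ and $\Sigma=\sum_jf_j$. By Lemmas A.1 and A.2, $W$ is nondecreasing and $(1-\Delta)W\le\Sigma\le W$. Hence $W\le2n$, and
$$\Sigma(t')\ge\Sigma(t)-1/n\qquad\text{for }t'\ge t.$$
Since $c\le t$, (2) gives
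$$\dot W=\alpha\sum_jR_j\int\phi_j\,d\nu_t\ge\frac1t\sum_jR_jf_j\ge\frac1{36t}\sum_j\min\{f_j,1-f_j\}. \tag{C.5}$$
There is therefore a time $s_i\in[U_i,U_i^2]$ at which the last sum is at most $1/n$. Otherwise $W$ would increase by at least $n^2/36>2n$ on this interval.

Let $I_i=\{j:f_j(s_i)>\frac12\}$. Then $\Sigma(s_i)$ is within $1/n$ of $|I_i|$, so
$$\Sigma(t)\ge|I_i|-2/n\qquad\text{for }t\ge s_i. \tag{C.6}$$
In particular, $|I_{i+1}|\ge|I_i|$. For a set $I$ of states, write
$$X_I=\sum_{j\notin I}f_j,\qquad Y_I=\sum_{j\in I}(1-f_j).$$
Since $X_I-Y_I=\Sigma-|I|$, (C.6) gives
$$Y_I\le\tfrac1{50}\quad\text{whenever }t\ge s_i,\ |I|=|I_i|\text{ and }X_I\le\tfrac1{100}. \tag{C.7}$$

*Step 2: escape from a vertex.* Let $i<k$, put $I=I_i$, and suppose that its complement $J$ is nonempty. We claim that $X_I$ reaches $1/100$ during $[s_i,U_{i+1}]$.

Suppose it does not. By (2) and (C.7), throughout this interval $R_j\ge1/20$ for $j\in J$ and $R_j\le1/100$ for $j\in I$. Put $p_J=\sum_{j\in J}p_j$. When $p_J=\frac12$, (A.2) and Lemma A.1(ii) give
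$$\dot p_J=2\lambda^2c\,\Big(\sum_{j\in J}p_jg_j-\sum_{j\in I}p_jg_j\Big)\ge2\lambda^2c\,\Big(\frac1{40}-\frac1{200}-\Delta\Big)>0.$$
So no neuron leaves $\{p_J\ge\frac12\}$ during this interval. On that set, $\sum_{j\in J}\phi_j\ge\frac13$ and $\dot c\ge\frac1{60}$.

To bound the mass of this set, fix $j\in J$. At all times, (A.2) and (A.3) give
$$\frac d{dt}(1-p_j)=4\lambda^2c\,p_j\sum_{l\ne j}p_l(g_l-g_j)\le32\,\delta^{-2}t\,(1-p_j).$$
Up to time $s_i$, the quantity $1-p_j$ therefore grows by a factor of at most $\exp(16\delta^{-2}U_i^4)\le\frac12\exp(U_i^5)$. Hence every neuron initialized in $A_{ij}$ has $p_J\ge\frac12$ at time $s_i$. By (C.4),
$$X_I(U_{i+1})\ge\frac\alpha{360}\,\exp(-nU_i^5)\,(U_{i+1}-U_i^2)>1,$$
a contradiction.

*Step 3: the next vertex has more learned states.* Suppose that $i<k$ and $|I_{i+1}|=|I_i|<n$, and put $I=I_{i+1}$. There is a time $s\in[s_i,s_{i+1}]$ with $X_I(s)=1/100$. If $I=I_i$, this is Step 2. Otherwise it follows by continuity from $X_I(s_i)\ge1-1/n$ and $X_I(s_{i+1})\le1/n$.

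Let $\mathcal E_I$ be the value of the policy whose logits are $1$ on $I$ and $0$ elsewhere. By (2) and (C.7),
$$\mathcal E(s)-\mathcal E_I=\sum_{j\notin I}\int_0^{f_j(s)}d_j\ell(x)\,dx-\sum_{j\in I}\int_{f_j(s)}^1d_j\ell(x)\,dx\ge\frac{X_I(s)}{20}-\frac{Y_I(s)}{100}\ge3\cdot10^{-4}.$$
The same identity at time $s_{i+1}$ gives $\mathcal E(s_{i+1})-\mathcal E_I\le1/n$. For large $n$, this contradicts the monotonicity of $\mathcal E$.

We conclude that $|I_k|\ge k$. By (C.6), $\Sigma(t)\ge k-2/n$ for $t\ge U_k^2$. This proves the stated bound, since $U_k^2/\alpha\le U_k^7\le\mathrm{tow}_{k+2}(n)$. For $k=n$, (3) gives $\Gamma\le n^{-2}$.

*Step 4: convergence.* Let $N=\infty$. For $t\ge U_n^2$, all logits are at least $\frac12$. Put
$$S(t)=1+\int_0^t\sum_jR_j(s)\,ds.$$
Every neuron has $c\le S$. As in (C.5), it follows that $\dot W\ge\dot S/(2S)$ for $t\ge U_n^2$. Since $W$ is bounded, so is $S$.

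By (A.1) and (A.3), $|\nabla\phi_j|\le8/\delta$. Each neuron therefore has speed at most $(1+8S/\delta)\dot S$, which is integrable in time. Hence the trajectories converge uniformly over neurons, and $\nu_t$ converges in $W_2$. The logits converge to those of the limit measure. Their limits equal $1$, because the residuals are integrable. $\square$

### C.3. Proof of Corollary 6

a) Here $d_k=1-\varepsilon+\varepsilon b_{k-1}$. By (1), $d_k-d_{k+1}\ge\varepsilon/(3n)\ge1/(3n^2)$ for every $k<n$.

b) Let $M_k=\max_{j\ge k}d_j$. By (1),
$$0\le M_k-M_{k+1}\le(d_k-d_{k+1})_+\le2/n.$$
Moreover, $M_k-M_{k+1}<1/(3n^2)$ unless $k$ is a record. If there are $h$ records, summing over $k$ gives $M_1-d_n\le2h/n+1/(3n)$.

c) Let $j,k$ be at cyclic distance $q$, where $1\le q\le n/2$. Then $d_j-d_k$ is a linear form in $\rho_0$. Up to order and a common sign, its coefficients are $b_i-b_{i-q}$. They sum to zero, and by (1) those with $0\le i<q$ are at least $(n-q)/(3n)\ge\frac16$.

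On vectors with zero sum, the covariance of the uniform law on the simplex is $\mathrm{Id}/(n(n+1))$. Thus $d_j-d_k$ has standard deviation at least $\sqrt q/(7n)$. Its law is log-concave, being a linear image of the uniform law on a convex set. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [12, Lemma 5.5]. Hence
$$\mathbb P(|d_j-d_k|\le x)\le14\,xn/\sqrt q.$$

Take $x=n^{-2/3}$, and let $Z$ be the number of states with $d_k\ge M_1-x$. The occupancies of any two such states differ by at most $x$. Summing the last bound over pairs gives $\mathbb EZ^2\le n+Cxn^{5/2}$. By cyclic symmetry,
$$\mathbb P(M_1-d_n\le x)=\frac{\mathbb EZ}n\le Cn^{-1/12}.$$
Outside this event, b) gives at least $n^{1/3}/2-1\ge n^{1/4}$ records. $\square$
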